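\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}

\title{From Privacy Leakage to Input Robustness:\\
A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trustworthy learning systems must protect their data and tolerate perturbed
inputs. The main theorem of Zhang and Chen \cite{ZC} links these goals by
bounding input robustness in terms of privacy leakage. We derive their bound,
with a better and optimal constant, from one chain of inequalities. We assume
only what their proof uses. This includes two conditions that their statement
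omits, and we show that the statement is false if either is dropped. We also
determine the parameter values for which the bound needs neither condition.
For these it follows in one line from Lipschitz continuity, with no analysis
of the attacker. Finally, we give short proofs of their two theorems on
Bayesian privacy, one of which needs a restriction on the privacy parameter.
\end{abstract}

\section{Introduction}

Machine learning models are trained on sensitive data and then run on
imperfect inputs. Shared gradients can reveal the training examples
\cite{ZLH}, and small changes to an input can alter a model's behavior. It is
natural to ask whether a guarantee against the first risk controls the second.

Zhang and Chen address this question in their main theorem
\cite[Theorem~5.2]{ZC}. It asserts that a mechanism with privacy leakage
$\epsilon_p$ is $(r,\alpha)$-input-robust, where
\begin{equation}\label{eq:alpha}
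 \alpha=\frac{Cr}{2}+\frac{4D(1-\epsilon_p)-c_2c_bI^{p-1}}{2c_a}.
\end{equation}
Their proof bounds leakage in terms of distortion by means of an auxiliary
dataset, inverts that bound, and combines it with a Lipschitz estimate. Along
the way it uses two lower bounds on the distortion, called (H1) and (H2)
below, that do not appear in the statement. \emph{Read without these
conditions, the theorem is false, so we cannot prove it verbatim.} We make
three contributions.

\begin{itemize}
\item First, we prove the theorem under the hypotheses of the original proof,
with a stronger conclusion (Theorem~\ref{thm:main}). The argument, in
Appendix~\ref{app:main}, is one displayed chain and uses no lemma. It lowers
the coefficient $4$ in \eqref{eq:alpha} to $3$, which is optimal.
\item Second, we determine what is true without the two conditions
(Theorem~\ref{thm:range}). The parameters guarantee \eqref{eq:alpha} exactly
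when $\min\{C,1/c_a\}\,r\le\alpha$. On this range the proof involves neither
the distortion nor the attacker's regret.
\item Third, we give short proofs of the two theorems of \cite{ZC} on Bayesian
privacy. One is strengthened, and the other is given its exact range of
validity (Theorems~\ref{thm:abp} and~\ref{thm:pac}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
fixes the model. Section~\ref{sec:bayes} treats Bayesian privacy.
Section~\ref{sec:main}, which does not depend on it, treats the main theorem.
The proofs are in the appendices and rely on no cited result.
Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$g(x)$ & gradient of the loss at input $x$\\
$W$, $\Delta$ & released gradient and its mean distortion\\
$I$ & number of attack rounds\\
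$D$ & bound on distances between inputs\\
$C,c_a,c_b$ & Lipschitz and bi-Lipschitz constants\\
$\rho=D(1-\epsilon_p)$ & mean reconstruction error\\
$\kappa=c_2c_bI^{p-1}$ & scaled bound on the regret per round\\
$R(r)$ & sensitivity to perturbations of size at most $r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\subsection{Relation between Privacy Leakage and Distortion}

The leakage bound used in \cite{ZC} comes from \cite{FedPAC,Game}; see also
\cite{Mitigating}. The closest argument to ours is Lemma~D.1 in the revised
version of \cite{Principled}. It already compares the attacker's gradients
directly with the released update, needs no auxiliary dataset, and uses $c_b$
only through $c_a\le c_b$. The triangle inequality in our chain
\eqref{eq:chain} should be credited to that work. The final averaging with the
Lipschitz bound is from \cite{ZC}.

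The shortest earlier route that we know inserts that lemma into the proof in
\cite{ZC}. Compared with this route, our proof of Theorem~\ref{thm:main} never
forms or inverts a leakage bound. This saving is modest, but it removes the
step that loses the constant. The upper bound in Theorem~\ref{thm:range}
removes the attack analysis altogether. We know of no earlier statement of
the exact range or of the counterexamples to \eqref{eq:alpha}.

\subsection{Relation between Bayesian Privacy Measurements}

Maximum and average Bayesian privacy (MBP and ABP) are taken from \cite{NFL}.
The MBP condition also appears as localized information privacy in \cite{JLT},
where it is compared with local differential privacy. Our proof of
Theorem~\ref{thm:abp} bounds Jensen--Shannon divergence by triangular
discrimination, a comparison due to Tops{\o}e \cite{Topsoe}. The optimal bound
under a likelihood-ratio constraint follows from Binette
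\cite[Corollary~2]{Binette}. We claim no new divergence inequality.

\subsection{Relation between Privacy and Robustness}

A private estimator is robust because the probability of its failure event
changes by a bounded factor between datasets. This observation goes back to
Dwork and Lei \cite{DL}; see also \cite[Theorem~3.1]{GH} and
\cite[Theorem~3.2]{AUZ}. Theorem~\ref{thm:pac} applies it directly to MBP,
whereas \cite{ZC} passes through local differential privacy.

\section{Attack and Defense Framework}\label{sec:model}

\subsection{Protection Model}

Fix a model parameter $\theta$ and write
$g(x)=\nabla_\theta\calL(\theta,(x,y))$ for inputs $x\in\calX$. Each example
keeps its label $y$, which we suppress. The protector holds a possibly random
batch $x^{(1)},\dots,x^{(n)}$ and releases $W^{(m)}$ in place of $g(x^{(m)})$.

\subsection{Attack Model}

In round $t=1,\dots,I$, the attacker produces a guess $x_t^{(m)}\in\calX$ for
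each $x^{(m)}$. Draw $m$ and $t$ uniformly, independently of each other and of
everything else, and set
\[
 x=x^{(m)},\qquad W=W^{(m)},\qquad \hat x=x_t^{(m)}.
\]
A single expectation now averages over batches, examples and rounds. The
\emph{distortion} is $\Delta=\E\|W-g(x)\|$.

\section{Connecting Bayesian Privacy and PAC Robustness}\label{sec:bayes}

\subsection{Measurements}

Let $\pi(d)>0$ be the prior density on datasets, and let $\pi(d\mid w)$ be the
posterior after a mechanism $\calM$ outputs $w$. Logarithms are natural.

\begin{defi}[Maximum Bayesian Privacy]
$\calM$ is $\xi$-MBP if $e^{-\xi}\le\pi(d\mid w)/\pi(d)\le e^{\xi}$ for all $d$
and $w$.
\end{defi}

\begin{defi}[Average Bayesian Privacy]
Let $b$ be the density of the attacker's initial belief. Let
$a=\int\pi(\cdot\mid w)\,Q(dw)$ be the belief after the release, where $Q$ is
any probability distribution on outputs. With $h=(a+b)/2$, the ABP leakage
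$\epsilon_{p,a}\ge0$ is defined by
\[
 \epsilon_{p,a}^2=\frac12\int\Bigl(a\log\frac ah+b\log\frac bh\Bigr).
\]
\end{defi}

\begin{defi}[PAC Robustness]
For a target $\mu$ and a tolerance $\tau$, let
$q(d)=\Pr[\|\calM(d)-\mu\|>\tau]$ and $\bar q=\int q\,\pi$. Then $\calM$ is
$\tau$-PAC-robust with confidence $1-\gamma$ if $q(d')\le\gamma$ for every $d'$.
\end{defi}

\subsection{Consequences of Maximum Bayesian Privacy}

\begin{thm}[From MBP to ABP]\label{thm:abp}
Let $\calM$ be $\xi$-MBP, let $e^{-\epsilon}\le b/\pi\le e^{\epsilon}$, and put
$z=\xi+\epsilon$. Then
\[
 \epsilon_{p,a}\le\tanh(z/2)\le\tfrac12\sqrt{z(e^z-1)}.
\]
\end{thm}

This implies \cite[Theorem~4.2]{ZC}, which has $1/\sqrt2$ in place of the last
factor $1/2$.

\begin{thm}[From MBP to PAC Robustness]\label{thm:pac}
Let $\calM$ be $\xi$-MBP.
\begin{enumerate}
\item[(a)] If $\bar q\le\beta$, then $q(d')\le e^{\xi}\beta$ for every $d'$.
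\item[(b)] If $q(d)\le\beta$ for one dataset $d$, then
$q(d')\le e^{2\xi}\beta$ for every $d'$.
\end{enumerate}
Both factors are attained for every $\xi\ge0$.
\end{thm}

Theorem~4.3 of \cite{ZC} claims the factor $1+4\xi$, and its proof assumes
$\xi\le1$. If accuracy refers to a dataset drawn from the prior, part (a)
proves the claim whenever $e^\xi\le1+4\xi$. By convexity and $e^2<9$, this
includes all $\xi\le2$. If accuracy refers to one fixed dataset, the claim
holds exactly when $e^{2\xi}\le1+4\xi$. This includes all $\xi\le1/2$ but not
$\xi=1$. Under both readings the claim fails for large $\xi$.

\section{Relationship between Privacy Leakage and Input Robustness}
\label{sec:main}

\subsection{Measurements}

\begin{defi}[Privacy Leakage]
The leakage is $\epsilon_p=1-\rho/D$, where $\rho=\E\|\hat x-x\|$.
\end{defi}

\begin{defi}[Input Robustness]
For a distribution $P$ on $\calX$, let
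\[
 R(r)=\E_{X\sim P}\ \sup_{\|\delta\|\le r,\ X+\delta\in\calX}
 \|g(X+\delta)-g(X)\|.
\]
The model is $(r,\alpha)$-input-robust if $R(r)\le\alpha$.
\end{defi}

Robustness is measured on the gradient, as in the proof in \cite{ZC}.

\subsection{Assumptions}

\begin{assumption}[Lipschitz Gradient]\label{as:lip}
$\|g(x_1)-g(x_2)\|\le C\|x_1-x_2\|$ on $\calX$.
\end{assumption}

\begin{assumption}[Bi-Lipschitz Gradient]\label{as:bilip}
There are constants $0<c_a\le c_b$ such that, on $\calX$,
\[
 c_a\|g(x_1)-g(x_2)\|\le\|x_1-x_2\|\le c_b\|g(x_1)-g(x_2)\|.
\]
\end{assumption}

\begin{assumption}[Regret]\label{as:regret}
There are constants $0<c_0\le c_2$ such that, for every $m$,
\[
 c_0I^p\le\sum_{t=1}^I\|g(x_t^{(m)})-W^{(m)}\|\le c_2I^p.
\]
\end{assumption}

Zhang and Chen also require that inputs have norm at most $1$ and pairwise
distance at most $D$, and that each $W^{(m)}$ is the gradient of an input. Call
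a system \emph{regular} if it meets these requirements and
Assumptions~\ref{as:lip}--\ref{as:regret}. Our upper bounds use only
Assumption~\ref{as:lip}, the left inequality of Assumption~\ref{as:bilip} with
$c_a\le c_b$, and the right inequality of Assumption~\ref{as:regret}. In
particular, they allow $\calX$ to be the whole space.

\begin{remark}
Assumption~\ref{as:bilip} is written as in the appendix of \cite{ZC}, where
\eqref{eq:alpha} is derived. The main text of \cite{ZC} interchanges the two
distances. Constants in that convention must be converted by
$(c_a,c_b)\mapsto(1/c_b,1/c_a)$. Appendix~\ref{app:range} shows that the bound
fails without this conversion.
\end{remark}

With $\kappa=c_2c_bI^{p-1}$, the two further conditions in the original proof are
\[
 \text{(H1)}\quad R(r)\le\Delta,
 \qquad\qquad
 \text{(H2)}\quad 2\kappa\le c_a\Delta.
\]
Condition (H2) is the hypothesis of \cite[Lemma~5.1]{ZC}, which that proof
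invokes first. The proof next equates $\|g(X+\delta)-g(X)\|$ with the
distortion, and later takes the supremum over $\delta$ and the mean over $X$.
Condition (H1) is weaker than this identification. It holds, for example,
whenever $r\le\Delta/C$. In places, \cite{ZC} measures distortion by the norm
of the batch mean instead of the mean of the norms. That quantity is no larger,
so the conditions stated with it imply ours.

\subsection{Main Results}

In this notation, $\alpha=Cr/2+(4\rho-\kappa)/(2c_a)$.

\begin{thm}[Input Robustness from Privacy Leakage]\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:regret}, \textup{(H1)} and
\textup{(H2)},
\[
 R(r)\le\min\Bigl\{Cr,\frac{\rho+\kappa}{c_a}\Bigr\}
 \le\frac{Cr}{2}+\frac{3\rho-\kappa}{2c_a}\le\alpha.
\]
\end{thm}

This covers every case to which the argument of \cite{ZC} applies. The printed
statement, however, does not mention $\Delta$. The next theorem says what its
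parameters alone guarantee.

\begin{thm}[Exact Range of Validity]\label{thm:range}
Let $L=\min\{C,1/c_a\}$.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:lip} and~\ref{as:bilip} imply $R(r)\le Lr$. The
model is therefore $(r,\alpha)$-input-robust whenever $Lr\le\alpha$, and in
particular whenever $r\le4\rho-\kappa$.
\item[(b)] Fix $0<c_a\le c_b$, $C\ge1/c_b$, $c_2>0$, $0<p\le1$, an integer
$I\ge1$, $0<r\le D\le2$ and $0<\epsilon_p<1$. Some regular system with these
parameters has $R(r)=Lr$. Hence $R(r)\le\alpha$ holds for all such systems if
and only if $Lr\le\alpha$.
\end{enumerate}
\end{thm}

The condition $C\ge1/c_b$ is forced by the assumptions once $\calX$ has two
points. The worst case $Lr$ does not depend on $\epsilon_p$. Thus, under the
standing assumptions alone, knowing the leakage adds nothing to the Lipschitz
guarantee.

\begin{prop}[Necessity and Sharpness]\label{prop:sharp}
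For regular systems, $R(r)\le\alpha$ can fail under \textup{(H1)} alone and
under \textup{(H2)} alone. Under both, the coefficient $3$ in
Theorem~\ref{thm:main} cannot be lowered.
\end{prop}

\section{Conclusions}

Under the conditions its original proof uses, the bound of Zhang and Chen
follows from one chain of inequalities, with the optimal coefficient $3$.
Without those conditions, it is guaranteed exactly where Lipschitz continuity
already implies it. Note also that $\alpha$ is an error tolerance, so lower
leakage makes \eqref{eq:alpha} a weaker guarantee. Showing that protection
improves input robustness would require an assumption on how protection changes
the model.

\appendix

\section{Analysis for Theorems~\ref{thm:abp} and~\ref{thm:pac}}

\begin{proof}[Proof of Theorem~\ref{thm:abp}]
Averaging the MBP inequalities over $Q$ gives $e^{-\xi}\le a/\pi\le e^\xi$, so
$e^{-z}\le a/b\le e^z$. Hence $v=(a-b)/(a+b)$ satisfies $|v|\le\tanh(z/2)$.
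We have $a/h=1+v$, $b/h=1-v$ and $\log(1\pm v)\le\pm v$. Therefore
\[
 \epsilon_{p,a}^2\le\frac12\int(a-b)v=\int hv^2\le\tanh^2(z/2)
 \le\frac{z^2}{4}\le\frac{z(e^z-1)}{4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Let $f(w\mid d)$ and $f(w)$ be the conditional and marginal output densities.
By Bayes' rule, MBP says $e^{-\xi}f(w)\le f(w\mid d)\le e^\xi f(w)$.
Integrating over $\{w:\|w-\mu\|>\tau\}$ gives, for all $d$ and $d'$,
\[
 q(d')\le e^\xi\bar q\le e^{2\xi}q(d).
\]
This proves (a) and (b).

For equality, take two datasets $d,d'$ with prior probabilities
$e^\xi/(1+e^\xi)$ and $1/(1+e^\xi)$, and fix $0<\sigma\le1/(1+e^\xi)$. Let
$\calM$ output a fixed point farther than $\tau$ from $\mu$ with probabilities
$q(d)=e^{-\xi}\sigma$ and $q(d')=e^\xi\sigma$, and output $\mu$ otherwise. Then
$\bar q=\sigma$, so both inequalities are equalities. The ratios
$f(w\mid\cdot)/f(w)$ are $e^{\mp\xi}$ at the far point and
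$1+(1-e^{\mp\xi})\sigma/(1-\sigma)$ at $\mu$. Since
$\sigma/(1-\sigma)\le e^{-\xi}$, the latter lie between $e^{-\xi}$ and
$2-e^{-\xi}\le e^\xi$. So $\calM$ is $\xi$-MBP.
\end{proof}

\section{Analysis for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Apply in turn (H1) and (H2), the triangle inequality, and
Assumptions~\ref{as:bilip} and~\ref{as:regret} with $c_a\le c_b$:
\begin{equation}\label{eq:chain}
 \max\{c_aR(r),\,2\kappa\}\le c_a\Delta
 \le c_a\E\|g(x)-g(\hat x)\|+c_a\E\|g(\hat x)-W\|
 \le\rho+\kappa.
\end{equation}
The second entry of the maximum gives $\kappa\le\rho$. The first then gives
$c_aR(r)\le\rho+\kappa\le3\rho-\kappa$. Finally, $R(r)\le Cr$ by
Assumption~\ref{as:lip}, and the minimum of two numbers is at most their mean.
\end{proof}

\section{Analysis for Theorem~\ref{thm:range} and
Proposition~\ref{prop:sharp}}\label{app:range}

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
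The map $g$ is both $C$-Lipschitz and $(1/c_a)$-Lipschitz, so
$R(r)\le Lr\le Cr/2+r/(2c_a)$. The last expression is at most $\alpha$ when
$r\le4\rho-\kappa$.
\end{proof}

The remaining claims come from one family of examples. Fix $\lambda>0$,
$0<p\le1$ and $0<u\le s\le D\le2$. On $\calX=[-D/2,D/2]$, take
$\calL(\theta,x)=\lambda\theta x$ at $\theta=1$, so that $g(x)=\lambda x$. The
batch is the single point $x=-D/2$, and $P$ is the point mass there. The
protector and the attacker output
\[
 W=g(x)+\lambda s=g(x+s),\qquad
 x_t=W/\lambda-u\bigl(t^p-(t-1)^p\bigr).
\]
Since $0<t^p-(t-1)^p\le1$, every $x_t$ lies in $[x,x+s]\subseteq\calX$. The sums
over $t$ telescope, so for all $I\ge1$ and $0<r\le D$,
\begin{equation}\label{eq:example}
 \sum_{t=1}^I|g(x_t)-W|=\lambda uI^p,\qquad
 \rho=s-uI^{p-1},\qquad \Delta=\lambda s,\qquad R(r)=\lambda r.
\end{equation}
The system is regular if $1/c_b\le\lambda\le L$ and $c_0=\lambda u\le c_2$.

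\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
Let $\rho_*=D(1-\epsilon_p)\in(0,D)$, and choose
\[
 \lambda=L,\qquad u=\min\{c_2/L,\ \rho_*,\ D-\rho_*\},\qquad
 s=\rho_*+uI^{p-1}.
\]
Then $0<u\le s\le D$, $\lambda\ge1/c_b$ and $\lambda u\le c_2$, so the system is
regular. By \eqref{eq:example}, $\rho=\rho_*$ and $R(r)=Lr$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $\lambda=C=c_a=c_b=D=1$, $p=1/2$ and $u=s=c_0=c_2=1/4$. Then
$\Delta=1/4$, and \eqref{eq:example} gives the following values.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$I$ & $r$ & $\rho$ & $\kappa$ & (H1) & (H2) & $R(r)$ & $\alpha$\\
\midrule
$4$ & $1/2$ & $1/8$ & $1/8$ & fails & holds & $1/2$ & $7/16$\\
$1$ & $1/4$ & $0$   & $1/4$ & holds & fails & $1/4$ & $0$\\
$4$ & $1/4$ & $1/8$ & $1/8$ & holds & holds & $1/4$ & $5/16$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows have $R(r)>\alpha$. In the third,
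$Cr/2+(k\rho-\kappa)/(2c_a)=(k+1)/16$, which is at least $R(r)$ only if
$k\ge3$.
\end{proof}

\begin{remark}
These counterexamples do not depend on our choice of conventions. The two
bi-Lipschitz conventions agree when $c_a=c_b=1$. The loss, the gradient and the
released value have the same increments in $x$, so robustness may be measured
on any of them.

To see that the conversion of constants matters in general, repeat the third
row with $\lambda=C=2$, $c_0=c_2=1/2$ and the unconverted constants
$c_a=c_b=2$. Then $\rho=1/8$ and $\kappa=\Delta=R(r)=1/2$. Both
\textup{(H1)} and \textup{(H2)} hold, yet $\alpha=1/4<R(r)$.
\end{remark}

\end{document}
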